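# Sharp error bounds for the saddle point approximation in variable-mass optimal transport

Claude

*Autonomous unpublished manuscript*

Koehl, Delarue, and Orland treat variable-mass optimal transport by placing a Gibbs distribution on transport plans and replacing it with the unique saddle point of an effective free energy. We determine the worst-case accuracy of this replacement. Consider sets of $N_1,N_2\ge2$ points, and let $M=N_1N_2$ and $N=N_1+N_2$. For every cost, every inverse temperature $\beta$, and every differentiable convex penalty on the masses, the exact average plan $\bar G$ and the saddle point plan $G^{\rm MF}$ satisfy $\sum_{kl}[(\bar G(k,l)/G^{\rm MF}(k,l))^{1/2}-1]^2\le3N$. The exact and mean-field energies differ by at most $5\sqrt{MN}/\beta$. When $N_1,N_2\ge100$, both bounds are optimal up to absolute constants, already in the original quadratic model. The proofs rest on exact equations for the Gibbs averages, in which a defect of total weight at most $N-1$ is carried by a random forest. The same defect bounds the total variation distance between a set of entries and independent exponential variables. The plan and energy bounds extend to balanced and partial transport.

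## I. INTRODUCTION

Optimal transport (OT) compares two distributions through the least costly way of moving one onto the other [1]. When the distributions match only in part, the constraints on the marginals are commonly replaced by penalties [2]. Statistical physics offers a route to such problems: one studies a random transport plan at a positive temperature and then cools the system [3–5]. This paper is about the approximation that makes this route computable.

### A. The variable-mass OT problem

Consider two sets of $N_1\ge2$ and $N_2\ge2$ points, and put

$$M=N_1N_2,\qquad N=N_1+N_2 .$$

We often write $i=(k,l)$ for a pair of points. Let $\Delta$ be the simplex of nonnegative $N_1\times N_2$ matrices $G$ whose entries sum to 1. Let $\mathbf m=AG=(\mathbf m_1,\mathbf m_2)\in\mathbb R^N$ collect the row and column sums. Given a real cost matrix $C$ and a convex penalty $W$, the problem is to find

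$$d_u=\min_{G\in\Delta}U(G),\qquad U(G)=\sum_iC_iG_i+W(AG).\tag{1}$$

Koehl, Delarue, and Orland [5] use the quadratic penalty

$$W(\mathbf m)=\sum_k\alpha_1(k)m_1(k)^2+\sum_l\alpha_2(l)m_2(l)^2,\qquad \alpha_1(k),\alpha_2(l)>0.\tag{2}$$

From the Gibbs distribution, whose density on $\Delta$ is proportional to $e^{-\beta U}$, they derive an effective free energy in $N+1$ variables. Their Theorem 1 states that it is strictly concave and has a unique saddle point. Their Property 2 reads the average plan off this point, and their Property 3 states that the mean-field (MF) energy decreases to $d_u$.

The identification with the Gibbs average holds only within the saddle point approximation, and no error estimate is given. The usual large-system justification does not apply directly, because the number of auxiliary fields grows with the system and the plan concentrates on few entries at low temperature.

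### B. Earlier results on random plans

Rigorous results mainly concern uniform distributions under exact linear constraints. Diaconis and Freedman [6] treated the coordinates of a random point of a simplex. Barvinok and Hartigan [7,8] developed the maximum entropy approximation for polytopes and contingency tables. Chatterjee, Diaconis, and Sly [9] proved that small submatrices of a uniform doubly stochastic matrix are close to independent exponentials.

For more general marginals, Lyu and Mukherjee [10] compare a conditioned matrix with a product law at the cost of a factor $e^{O(N\ln N)}$. They assume *tame* marginals, for which the rescaled mean-field entries stay bounded above and below. This condition is lost when the plan becomes sparse. Gamboa and Venker [11] obtain exponential limits for a fixed number of nondegenerate constraints.

Barvinok and Rudelson [12] need no tameness, and estimate the volume of a transportation polytope within a factor $e^{O(N)}$. Duan, Lyu, and Powell [13] dispense with tameness for Poisson tables, a different ensemble whose mean field is entropic OT. Piombo *et al.* [14] analyze a related maximum entropy transport model in the thermodynamic limit.

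### C. Our contribution

We show that the saddle point approximates the Gibbs distribution with an error controlled by $N_1$ and $N_2$ alone, energies being measured in units of the temperature. We find the optimal order of this error for both the plan and the energy. To our knowledge, no earlier bounds on these errors are uniform in the temperature, the cost, and the penalty. For two sets of equal size, elementary estimates bound the energy error by $O(N^2/\beta)$. Its worst-case order turns out to be $N^{3/2}/\beta$.

Two tools come from other fields. Our rank inequalities adapt the divergence argument of Henk and Linke [15] for cone volumes of centered polytopes. Our independence bound uses the isoperimetric inequality of Bobkov and Houdré [16].

Section II states the main results. Section III gives a computable bound for individual entries, and Sec. IV establishes optimality. All proofs are in the Appendixes.

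## II. THE GIBBS DISTRIBUTION AND ITS SADDLE POINT

Unless stated otherwise, $\beta>0$ and $C$ are arbitrary, and $W:\mathbb R^N\to\mathbb R$ is convex and continuously differentiable. We write $\langle\cdot\rangle$ for Gibbs averages, $\bar G=\langle G\rangle$, and $E_\beta=\langle U\rangle$. Define

$$\psi(t)=\ln\int_0^1e^{-tu}du,\qquad \phi(t)=-\psi'(t)=\frac1t-\frac1{e^t-1},\qquad I(g)=\sup_t\,[-tg-\psi(t)].$$

With $W^*$ the Legendre transform of $W$, the effective free energy is

$$F_\beta(\boldsymbol\lambda,\boldsymbol\mu,x)=-x-W^*(\boldsymbol\lambda,\boldsymbol\mu)-\frac1\beta\sum_i\psi(t_i),\qquad t_{kl}=\beta[C(k,l)+\lambda(k)+\mu(l)+x].\tag{3}$$

For the penalty (2), this is the function introduced in Ref. [5]. The saddle point equations are

$$G_i=\phi(t_i),\qquad(\boldsymbol\lambda,\boldsymbol\mu)=\nabla W(AG),\qquad\sum_iG_i=1.\tag{4}$$

We first record that the uniqueness and convergence statements of Ref. [5] hold in this generality.

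*Property 1.* The system (4) has exactly one solution, and its multipliers form the unique maximizer of $F_\beta$. Its plan $G^{\rm MF}$ is the unique minimizer on $\Delta$ of

$$\Phi_\beta(G)=U(G)+\beta^{-1}\sum_iI(G_i).\tag{5}$$

Both $F^{\rm MF}_\beta=\max F_\beta$ and $U^{\rm MF}_\beta=U(G^{\rm MF})$ are nonincreasing in $\beta$ and tend to $d_u$. Moreover, $0\le U^{\rm MF}_\beta-d_u\le M/\beta$.

*Proof.* See Appendix A.

This property is standard barrier theory [17], since $I$ is the entropic barrier [18] of $[0,1]$. Our main result compares the unique solution with the Gibbs distribution. Let $\mathbf m^{\rm MF}=AG^{\rm MF}$ and

$$D(\mathbf m)=W(\mathbf m)-W(\mathbf m^{\rm MF})-\nabla W(\mathbf m^{\rm MF})\cdot(\mathbf m-\mathbf m^{\rm MF})\ge0 .$$

For the penalty (2), $D(\mathbf m)=W(\mathbf m-\mathbf m^{\rm MF})$ is the weighted squared error on the masses.

*Theorem 1.* For every $\beta>0$, every cost, and every continuously differentiable convex penalty,

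$$\sum_i\left(\sqrt{\bar G_i/G_i^{\rm MF}}-1\right)^2+\beta\langle D\rangle\le3N,\tag{6}$$

$$\big|E_\beta-U_\beta^{\rm MF}\big|\le\frac{5\sqrt{MN}}{\beta}.\tag{7}$$

*Proof.* See Appendix C.

The sum in Eq. (6) has $M$ terms. The relative error on a typical entry is therefore $O(\min(N_1,N_2)^{-1/2})$, however small that entry is.

The key step is an exact counterpart of Eqs. (4). Regard a set $S$ of pairs as a set of edges of the complete bipartite graph, and let $\operatorname{rank}S$ be the largest size of a forest contained in $S$. Let $p_i>0$ be the marginal density of $G_i$ at zero. Define the *defects*

$$\delta_i=1-p_i\bar G_i,\qquad\delta(S)=\sum_{i\in S}\delta_i .$$

*Theorem 2.* Under the assumptions of Theorem 1, let $(\bar{\boldsymbol\lambda},\bar{\boldsymbol\mu})=\langle\nabla W(AG)\rangle$. There is a real number $\bar x$ such that

$$p_{kl}=\beta[C(k,l)+\bar\lambda(k)+\bar\mu(l)+\bar x],\qquad\bar G(k,l)=\frac{1-\delta_{kl}}{p_{kl}}.\tag{8}$$

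For every set $S$ of pairs,

$$0\le\delta(S)\le\operatorname{rank}S\le N-1.\tag{9}$$

*Proof.* See Appendix B.

By Edmonds' description of the forest polytope [19], Eq. (9) says that $\delta_i$ is the probability that $i$ belongs to some random forest. It is a finite-temperature counterpart of the fact that an optimal plan can be supported on a forest. For zero cost and fixed marginals, the corresponding rank inequalities follow from Ref. [15].

The defects also control fluctuations. Let $\mathcal L_S$ be the Gibbs law of $(G_i)_{i\in S}$. Let $\Pi_S$ and $\Pi_S^{\rm MF}$ be the laws of independent exponential variables with means $1/p_i$ and $G_i^{\rm MF}$, respectively. We write $d_{\rm TV}$ for the total variation distance and $\operatorname{avg}_s$ for the average over all sets $S$ of $s$ pairs.

*Theorem 3.* Under the assumptions of Theorem 1, every set $S$ of at most $M-2$ pairs satisfies

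$$d_{\rm TV}(\mathcal L_S,\Pi_S)\le400\,\delta(S).\tag{10}$$

For $1\le s\le M-2$,

$$\operatorname{avg}_s d_{\rm TV}(\mathcal L_S,\Pi_S)\le400\,sN/M,\tag{11a}$$

$$\operatorname{avg}_s d_{\rm TV}(\mathcal L_S,\Pi^{\rm MF}_S)\le23\sqrt{sN/M}.\tag{11b}$$

*Proof.* See Appendix D.

Thus the saddle point gives the asymptotic joint law of most sets of $o(\min(N_1,N_2))$ entries, at every temperature. Since none of the constants depends on $W$, we can also pass to singular penalties.

*Property 2.* Suppose that one of the following holds.

(i) $W:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous, and finite on a nonempty relatively open subset of $A\Delta$.

(ii) $W$ is zero at a pair $\boldsymbol\rho$ of positive probability vectors and infinite elsewhere. The Gibbs density is then taken proportional to $e^{-\beta C\cdot G}$ on the polytope $\{G\in\Delta:AG=\boldsymbol\rho\}$.

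Define $G^{\rm MF}$ as the minimizer of (5). Then Eq. (6) without the term $\beta\langle D\rangle$, Eq. (7), and Eq. (11b) remain valid.

*Proof.* See Appendix E.

Case (i) includes Kullback-Leibler and total variation penalties with positive reference masses. It also includes partial transport with positive capacities whose total exceeds 1 on each side. Case (ii) is the balanced problem of Ref. [4].

## III. A COMPUTABLE ERROR BOUND

Theorem 1 does not say which entries are accurate. For the quadratic model, accurate entries can be certified from the saddle point alone. Set

$$\alpha_*=\max_k\alpha_1(k)+\max_l\alpha_2(l),\qquad\Lambda=M+2\beta\alpha_*,\qquad\varepsilon_i=6\,G_i^{\rm MF}\sqrt{N\Lambda}.$$

*Property 3.* Let $W$ be given by Eq. (2), and suppose that $\max_jG_j^{\rm MF}\le1/2$. Every pair $i$ with $\varepsilon_i\le1/2$ satisfies $|\bar G_i/G_i^{\rm MF}-1|\le2\varepsilon_i$. Every set $S$ of at most $M-2$ pairs satisfies

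$$d_{\rm TV}(\mathcal L_S,\Pi_S^{\rm MF})\le13\Big(\sum_{i\in S}\varepsilon_i^2\Big)^{1/2}.$$

*Proof.* See Appendix F.

Evaluating all the $\varepsilon_i$ adds $O(M)$ operations to each annealing step of the algorithm of Ref. [5]. For fixed data, an entry of order $1/\beta$ has $\varepsilon_i=O(\beta^{-1/2})$.

## IV. A SOLVABLE EXAMPLE

Let $100\le N_1\le N_2$, and take

$$C(1,l)=0,\qquad C(k,l)=1\quad(k\ge2).\tag{12}$$

Adding a constant makes this cost positive without changing any of the errors. As the system cools, the mass condenses on the first row. We examine the onset of this condensation and the low-temperature limit.

*Theorem 4.* Consider the cost (12) with $100\le N_1\le N_2$.

(a) For $\beta=(N_1-1)N_2$, there are constant weights $\alpha_1,\alpha_2>0$ in Eq. (2) such that

$$\sum_i\left(\sqrt{\bar G_i/G_i^{\rm MF}}-1\right)^2\ge\frac N{700},\qquad E_\beta-U_\beta^{\rm MF}\ge\frac{\sqrt{MN}}{15\beta}.$$

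In addition, $\bar G_i/G_i^{\rm MF}\ge1+1/(10\sqrt{N_1})$ for every entry outside the first row.

(b) Let $\alpha_1=1/2$, $\alpha_2=1$, and $1\le s\le M-2$. For any products $\Pi'_S$ of exponential laws, possibly depending on $\beta$,

$$\liminf_{\beta\to\infty}\operatorname{avg}_sd_{\rm TV}(\mathcal L_S,\Pi'_S)\ge1-e^{-s/N_1}.$$

*Proof.* See Appendix G.

Equations (6) and (7) are therefore optimal up to absolute constants for all these sizes, and so is Eq. (11a) for $s\le N_1$. In particular, Property 2 of Ref. [5] is not an exact identity.

## V. DISCUSSION

The accuracy of the saddle point has a simple source. Entries interact only through their marginals, and Theorem 2 bounds the total effect of this interaction by the number of independent marginals. Convexity then limits the error on the plan. The example of Sec. IV shows that small errors on most entries can share the same sign, which is why the energy error can exceed $N/\beta$ by a factor of order $\sqrt{M/N}$.

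The numerical constants are not optimized, and we do not claim that the rate in Eq. (11b) is optimal. We have compared plans, masses, energies, and marginal laws. An accurate estimate of the exact free energy also involves a fluctuation determinant, as in Ref. [12], and is not attempted here.

## APPENDIX A: PROOF OF PROPERTY 1: THE SADDLE POINT

The function $\phi$ is a decreasing bijection from $\mathbb R$ onto $(0,1)$. It satisfies $\phi(-t)=1-\phi(t)$ and $t\phi(t)\le1$. The function $I$ is nonnegative and strictly convex on $(0,1)$, with $I'=-\phi^{-1}$. It diverges at both endpoints, since $I(1-g)=I(g)\ge-1-\ln g$.

Hence $\Phi_\beta$ has a unique minimizer, whose entries lie in $(0,1)$. The Lagrange conditions for this minimizer are exactly Eqs. (4).

For $G\in\Delta$, Fenchel's inequalities read

$$-W^*(\boldsymbol\lambda,\boldsymbol\mu)\le W(AG)-(\boldsymbol\lambda,\boldsymbol\mu)\cdot AG,\qquad-\psi(t_i)\le I(G_i)+t_iG_i .$$

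They give $F_\beta(\boldsymbol\lambda,\boldsymbol\mu,x)\le\Phi_\beta(G)$, with equality if and only if Eqs. (4) hold. Taking $G=G^{\rm MF}$ shows that the maximizer is unique and that $F_\beta^{\rm MF}=\min\Phi_\beta$.

Since $I\ge0$, this minimum is nonincreasing in $\beta$ and at least $d_u$. Testing it on positive plans shows that its limit is $d_u$. Adding the minimality inequalities for $\beta\Phi_\beta$ and $\beta'\Phi_{\beta'}$ gives $(\beta'-\beta)(U_{\beta'}^{\rm MF}-U_\beta^{\rm MF})\le0$.

Finally, $t[\phi(t)-u]\le1$ for all real $t$ and all $u\in[0,1]$. If $G^*$ is optimal, convexity gives $\beta(U_\beta^{\rm MF}-d_u)\le\sum_it_i(G_i^{\rm MF}-G_i^*)\le M$. ∎

## APPENDIX B: PROOF OF THEOREM 2: THE EXACT EQUATIONS

We use Prékopa's theorem [20] that marginals of log-concave functions are log-concave. The following lemma adapts the argument of Ref. [15].

*Lemma.* Let $f$ be a log-concave probability density on $\mathbb R^d$. Let $\gamma\ge0$ be Lipschitz on the support of $f$, and suppose that $f\gamma$ is a probability density with mean $\bar z$. Then

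$$-\int f(z)\,(z-\bar z)\cdot\nabla\gamma(z)\,dz\le d .$$

*Proof.* For $\tau>1$, log-concavity gives $f(\bar z+\tau(z-\bar z))\le f(z)^\tau f(\bar z)^{1-\tau}$. After a change of variables,

$$\int f(z)\,\gamma\Big(\bar z+\frac{z-\bar z}\tau\Big)dz\le\tau^d\int\Big(\frac{f(z)}{f(\bar z)}\Big)^{\tau-1}f(z)\gamma(z)\,dz .$$

Both sides equal 1 at $\tau=1$, so we may compare their right derivatives there. By dominated convergence, the derivative of the left side is the integral in the statement. Since $f$ is bounded, monotone convergence gives $d+\int f\gamma\ln[f/f(\bar z)]$ for the right side. This is at most $d$ by Jensen's inequality. ∎

*Integration by parts on the simplex.* Let $e_i$ denote the coordinate vectors. The divergence theorem for the constant field $e_i-e_j$ gives

$$\beta\langle\partial_iU-\partial_jU\rangle=p_i-p_j .$$

Thus $p_i-\beta\langle\partial_iU\rangle$ does not depend on $i$, which is Eq. (8).

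For $H\in\Delta$, the field $G-H$ has divergence $M-1$ on $\Delta$. Its $i$th component equals $-H_i$ on the face $G_i=0$. Therefore

$$\beta\langle\nabla U\cdot(G-H)\rangle=M-1-\sum_ip_iH_i.\tag{B1}$$

Taking $H=\bar G$ gives

$$\sum_i\delta_i=1+\beta\langle\nabla W(\mathbf m)\cdot(\mathbf m-\langle\mathbf m\rangle)\rangle .$$

Apply the lemma on the affine hull of $A\Delta$, which has dimension $N-2$. Take for $f$ the density of $\mathbf m$ in the model without penalty, and take $\gamma\propto e^{-\beta W}$. We obtain

$$\sum_i\delta_i\le N-1.\tag{B2}$$

*Marginal laws.* Let $1\le|S|\le M-2$, and put $Y_i=p_iG_i$ for $i\in S$. For $y\in\mathbb R_+^S$, write

$$\sigma=\sum_{i\in S}y_i/p_i,\qquad By=\sum_{i\in S}y_i\,Ae_i/p_i .$$

The entries outside $S$ have the form $(1-\sigma)v$, with $v$ in a fixed simplex. The density of $Y$ is thus proportional to

$$(1-\sigma)_+^{M-|S|-1}\,e^{-\beta\sum_{i\in S}C_iy_i/p_i}\int e^{-\beta(1-\sigma)C\cdot v-\beta W(By+(1-\sigma)Av)}\,dv .$$

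The quantity $\sigma$ is a linear function of $By$. By Eq. (8), so is $\sum_{i\in S}(p_i-\beta C_i)y_i/p_i$. The density can therefore be written as

$$h(y)\,e^{-\sum_iy_i},\qquad h(y)=e^{-V(y)}=\gamma(By).\tag{B3}$$

On the orthant, $h$ is Lipschitz and compactly supported, and the same holds for $\gamma$ on the image of the orthant. The function $V$ is convex by Prékopa's theorem. The explicit formula shows that $V$ and $|\nabla V|$ have finite averages.

Each $Y_i$ has a log-concave density equal to 1 at zero. Its survival function is log-concave with logarithmic derivative $-1$ at zero, so $\Pr(Y_i>y)\le e^{-y}$. Hence

$$\langle Y_i\rangle=1-\delta_i\le1,\qquad\langle Y_i^2\rangle\le2.\tag{B4}$$

In particular, $\delta_i\ge0$.

Integrating the $i$th derivative of the density (B3) gives $-1-\langle\partial_iV\rangle=-1$. For a locally Lipschitz field $u$ with $u_i=0$ on $\{y_i=0\}$, there are no boundary terms, and

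$$\Big\langle\operatorname{div}u-\sum_iu_i\Big\rangle=\langle u\cdot\nabla V\rangle.\tag{B5}$$

The first identity and the choice $u(y)=y$ give

$$\langle\nabla V\rangle=0,\qquad\langle Y\cdot\nabla V\rangle=\delta(S).\tag{B6}$$

*Rank inequalities.* The range of $B$ has dimension $\operatorname{rank}S$, because $A$ is the incidence matrix of a bipartite graph. Let $\xi$ have independent standard exponential coordinates. Apply the lemma with $f$ the density of $B\xi$ and with $\gamma$ as in Eq. (B3). By Eq. (B6), its conclusion is $\delta(S)\le\operatorname{rank}S$.

If $|S|\ge M-1$, then $S$ is a connected spanning subgraph and has rank $N-1$. The claim then follows from Eq. (B2) and $\delta_i\ge0$. ∎

## APPENDIX C: PROOF OF THEOREM 1: ERRORS ON THE PLAN AND ENERGY

Write $g_i=G_i^{\rm MF}=\phi(t_i)$, and set

$$R_i=\bar G_i/g_i,\qquad Q_i=p_ig_i,\qquad\kappa_i=1/g_i-t_i\ge0 .$$

If $t_i\ge0$, then $\kappa_i\le2$. Indeed, for $t>0$ the inequality $\phi(t)\ge1/(t+2)$ is equivalent to $e^t\ge1+t+t^2/2$.

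If $t_i<0$, then $g_i>1/2$, which can happen for at most one index. For that index, $1/g_i<2$ and

$$|t_i|(\bar G_i-g_i)\le|t_i|(1-g_i)=|t_i|\phi(|t_i|)\le1 .$$

The two cases together give

$$\sum_i\kappa_i(\bar G_i-g_i)\le2\sum_i(\bar G_i-g_i)_++1\le3.\tag{C1}$$

We now bound the energy difference from both sides. By Eqs. (4) and the definition of $D$,

$$\beta(E_\beta-U_\beta^{\rm MF})=\sum_it_i(\bar G_i-g_i)+\beta\langle D\rangle .$$

Convexity also gives $U(G)-U(g)\le\nabla U(G)\cdot(G-g)$. Using Eq. (C1) in the first relation and Eq. (B1) in the second, we find

$$\sum_i(R_i-1)-3+\beta\langle D\rangle\le\beta(E_\beta-U_\beta^{\rm MF})\le\sum_i(1-Q_i)-1.\tag{C2}$$

In particular,

$$\sum_i(R_i+Q_i-2)+\beta\langle D\rangle\le2.\tag{C3}$$

Since $R_iQ_i=1-\delta_i\in(0,1]$, the arithmetic-geometric mean inequality gives

$$2\sqrt{R_i}+Q_i\ge3(1-\delta_i)^{1/3}\ge3(1-\delta_i).$$

Equivalently, $(\sqrt{R_i}-1)^2\le R_i+Q_i-2+3\delta_i$. Summing and using Eqs. (B2) and (C3) proves Eq. (6). Exchanging the roles of $R_i$ and $Q_i$ gives

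$$\sum_i(\sqrt{Q_i}-1)^2\le3N.\tag{C4}$$

Finally, $r-1\ge2(\sqrt r-1)$ for $r\ge0$. By the Cauchy-Schwarz inequality,

$$\sum_i(R_i-1)\ge-2\sqrt{3MN},\qquad\sum_i(Q_i-1)\ge-2\sqrt{3MN}.\tag{C5}$$

Substitution in Eq. (C2) yields

$$-2\sqrt{3MN}-3\le\beta(E_\beta-U_\beta^{\rm MF})\le2\sqrt{3MN}.\tag{C6}$$

This implies Eq. (7), since $\sqrt{MN}\ge4$. ∎

## APPENDIX D: PROOF OF THEOREM 3: APPROXIMATE INDEPENDENCE

We keep the notation of Eq. (B3). Write $\delta=\delta(S)$, and assume $\delta\le1/400$, since otherwise Eq. (10) is trivial. With $|\cdot|$ the Euclidean norm, put

$$\bar y=\langle Y\rangle,\qquad J=\langle|\nabla V|\rangle,\qquad\eta=\min_{|\theta|=1}\langle|\theta\cdot(Y-\bar y)|\rangle>0 .$$

We bound the product $\eta J$, show that $\eta$ is not small, and conclude by isoperimetry.

*Step 1: $\eta J\le4\delta$.* Average the inequality $V(y)\ge V(Y)+\nabla V(Y)\cdot(y-Y)$ and use Eq. (B6). This gives $V(y)\ge\langle V\rangle-\delta$ throughout the orthant.

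Let $Y'$ be an independent copy of $Y$. The variable $X=\nabla V(Y)\cdot(Y'-\bar y)$ has mean zero. Convexity and the bound $V(\bar y)\ge\langle V\rangle-\delta$ give

$$X\le\big[V(Y')-\langle V\rangle+\delta\big]+\big[V(\bar y)-V(Y)-\nabla V(Y)\cdot(\bar y-Y)\big].$$

Both brackets are nonnegative. The first has mean $\delta$. The second has mean $V(\bar y)-\langle V\rangle+\delta\le\delta$. Hence $\langle|X|\rangle=2\langle X_+\rangle\le4\delta$. Conditioning on $Y$ shows that $\langle|X|\rangle\ge\eta J$.

*Step 2: $\eta\ge1/20$.* Let $\theta$ attain the minimum, and define

$$\ell=\theta\cdot(y-\bar y),\qquad a=\sum_i\theta_i^2y_i,\qquad q=\sum_i\theta_i^2y_i^2,\qquad w=(1+q)^{-1/2}.$$

For $b>0$, let $\chi=\max(-b,\min(\ell,b))$. We apply Eq. (B5) to the field $u_i=\theta_iy_iw\chi$. It satisfies $|u|\le b$, and almost everywhere

$$\operatorname{div}u-\sum_iu_i=aw\,\mathbf 1_{|\ell|<b}+w\chi\sum_i\theta_i(1-y_i)-w^3\chi\sum_i\theta_i^3y_i^2 .$$

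We have $|\sum_i\theta_i(1-y_i)|\le\delta+|\ell|$. We also have $w^3|\sum_i\theta_i^3y_i^2|\le q(1+q)^{-3/2}\le0.385$. Therefore

$$\langle aw\,\mathbf 1_{|\ell|<b}\rangle\le b\,(J+\delta+\eta+0.385).\tag{D1}$$

To bound the left side from below, note that $a\le\sqrt q$, so that $aw\le1$. By Eq. (B4), $\langle a\rangle\ge1-\delta$ and $\langle q\rangle\le2$. Two applications of the Cauchy-Schwarz inequality give

$$\langle a/w\rangle\le\sqrt{\langle q\rangle\langle1+q\rangle}\le\sqrt6,\qquad\langle aw\rangle\ge\frac{\langle a\rangle^2}{\langle a/w\rangle}\ge\frac{(1-\delta)^2}{\sqrt6}.$$

Since $\Pr(|\ell|\ge b)\le\eta/b$, Eq. (D1) implies

$$\frac{(1-\delta)^2}{\sqrt6}\le\frac\eta b+b\,(J+\delta+\eta+0.385).$$

Minimizing over $b$ and using Step 1, we obtain

$$0.041<\frac{(1-\delta)^4}{24}\le\eta\,(J+\delta+\eta+0.385)\le0.01+\eta(\eta+0.39).$$

This forces $\eta\ge1/20$, and so $J\le80\delta$.

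*Step 3: Isoperimetry.* Bobkov and Houdré [16] proved that the Euclidean Cheeger constant of a power of a probability measure is at least $1/(2\sqrt6)$ times that of the measure. The standard exponential law has Cheeger constant 1. For its product $\nu$, the functional form of their inequality is

$$\int|h-\operatorname{med}h|\,d\nu\le2\sqrt6\int|\nabla h|\,d\nu$$

for Lipschitz $h$, where $\operatorname{med}h$ is a median under $\nu$. In our case $\int h\,d\nu=1$ and $\int|\nabla h|\,d\nu=J$. Thus

$$d_{\rm TV}(\mathcal L_S,\Pi_S)=\frac12\int|h-1|\,d\nu\le\int|h-\operatorname{med}h|\,d\nu\le160\sqrt6\,\delta\le400\,\delta .$$

This is Eq. (10). Averaging and using Eq. (B2) gives Eq. (11a).

*Step 4: Changing the means.* The Hellinger affinity of the exponential laws with means $1/p_i$ and $G_i^{\rm MF}$ is $2\sqrt{Q_i}/(1+Q_i)$. Affinities multiply under products, and $d_{\rm TV}^2$ is at most one minus the squared affinity. Hence

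$$d_{\rm TV}(\Pi_S,\Pi_S^{\rm MF})^2\le\sum_{i\in S}\Big(\frac{1-Q_i}{1+Q_i}\Big)^2\le\frac32\sum_{i\in S}(\sqrt{Q_i}-1)^2.\tag{D2}$$

By Eqs. (11a) and (C4), the average in Eq. (11b) is at most

$$\min(1,400sN/M)+\sqrt{9sN/(2M)}\le23\sqrt{sN/M}.\qquad∎$$

## APPENDIX E: PROOF OF PROPERTY 2: SINGULAR PENALTIES

The Moreau envelopes

$$W_j(\mathbf m)=\min_{\mathbf m'\in A\Delta}\big[W(\mathbf m')+j|\mathbf m-\mathbf m'|^2\big]$$

are convex and continuously differentiable, and they increase to $W$ on $A\Delta$. Theorems 1 and 3 apply to each of them.

The corresponding functions (5) are lower semicontinuous and increase to $\Phi_\beta$ on a compact set. The limit is strictly convex on its domain and finite at some positive plan. The minimum values and the minimizers therefore converge. The limiting minimizer has positive entries, so the barrier terms converge, and hence so do the mean-field energies.

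In case (i), dominated convergence shows that the Gibbs laws converge in total variation. The exact energies converge too, because the functions $U_je^{-\beta U_j}$ are uniformly bounded, where $U_j$ is the energy with penalty $W_j$.

In case (ii), $W_j=j|\mathbf m-\boldsymbol\rho|^2$. The fiber $\{AG=\boldsymbol\rho\}$ contains a positive plan. Integrals of a continuous function over the fibers are therefore continuous at $\mathbf m=\boldsymbol\rho$, and they are bounded in $\mathbf m$. Laplace's method in the $N-2$ transverse directions shows that the Gibbs laws converge weakly to the stated law, and that $\beta\langle W_j\rangle\to(N-2)/2$. Since $M\ge N\ge4$, Eq. (C6) gives

$$\beta|E_\beta-U_\beta^{\rm MF}|\le2\sqrt{3MN}+2+N/2\le5\sqrt{MN}.$$

In both cases the average plans converge, which gives the plan bound. Equation (11b) follows because total variation distance is lower semicontinuous under weak convergence. ∎

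## APPENDIX F: PROOF OF PROPERTY 3: INDIVIDUAL ENTRIES

We first bound each defect. For $0\le y<1$, the map $G\mapsto G+y(e_i-G)$ sends $\Delta$ onto $\{G\in\Delta:G_i\ge y\}$, with Jacobian $(1-y)^{M-1}$. For the quadratic penalty, it changes the energy by

$$y\,\nabla U\cdot(e_i-G)+y^2\,W(A(e_i-G)),\qquad\text{where } W(A(e_i-G))\le2\alpha_* .$$

Jensen's inequality and Eq. (B1) with $H=e_i$ give

$$\Pr(G_i\ge y)\ge[(1-y)e^y]^{M-1}e^{-p_iy-2\beta\alpha_*y^2}\ge e^{-p_iy}(1-\Lambda y^2).$$

The final bound also holds for $y\ge1$, where it is negative. Integration over $y\ge0$ yields

$$\delta_i\le2\Lambda/p_i^2.\tag{F1}$$

Next we compare $p_i$ with $1/g_i$, in the notation of Appendix C. The gradient of $W$ is linear. Subtracting Eqs. (4) from Eq. (8), and eliminating $\bar x-x$ by averaging with the weights $g_j$, gives

$$p_i-\frac1{g_i}=\beta\nabla W(\langle\mathbf m\rangle-\mathbf m^{\rm MF})\cdot A(e_i-g)+\sum_j(Q_j-1)+\Big(\sum_j\kappa_jg_j-\kappa_i\Big).$$

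We bound the three terms in absolute value. By the Cauchy-Schwarz inequality and Eq. (6), the first is at most $2\sqrt{6N\beta\alpha_*}$. By Eqs. (C3) and (C5), the second is at most $2\sqrt{3MN}+2$. The third is at most 2, because $g_j\le1/2$ implies $0\le\kappa_j\le2$. Their sum is at most $2\sqrt{6N\Lambda}+4\le6\sqrt{N\Lambda}$. Thus $|Q_i-1|\le\varepsilon_i$.

If $\varepsilon_i\le1/2$, Eq. (F1) gives $\delta_i\le8\Lambda g_i^2\le\varepsilon_i^2/18$. Since $R_i=(1-\delta_i)/Q_i$, we obtain $|R_i-1|\le2\varepsilon_i$.

Finally, let $\varepsilon^2=\sum_{i\in S}\varepsilon_i^2$. The last claim is trivial if $\varepsilon>1/2$. Otherwise, Eqs. (10) and (D2) bound the distance by $400\varepsilon^2/18+\varepsilon\le13\varepsilon$. ∎

## APPENDIX G: PROOF OF THEOREM 4: OPTIMALITY

*Part (a).* Let $L=N_1-1$, so that $\beta=LN_2$. We first take $\alpha_1=0$, which Property 1 allows.

By uniqueness, $G^{\rm MF}$ is invariant under permutations of the columns and of the last $L$ rows. Each column therefore has mass $1/N_2$, and $G^{\rm MF}$ does not depend on $\alpha_2$. Write $z=\beta G^{\rm MF}(1,l)$, and $y=\beta G^{\rm MF}(k,l)$ for $k\ge2$. Then

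$$z+Ly=L,\qquad t_{kl}-t_{1l}=\beta .$$

All entries are at most $1/2$, so $0\le\kappa_i\le2$ in the notation of Appendix C. It follows that

$$\frac1z\le\frac1y-1+\frac2\beta=\frac z{L-z}+\frac2\beta .$$

Multiplying by $z(L-z)$ gives $L-z\le z^2+2z/N_2\le z^2+z$. Hence

$$z\ge\sqrt{N_1}-1\ge0.9\sqrt{N_1}.\tag{G1}$$

We turn to the exact average. As $\alpha_2\to\infty$, each column mass tends to $1/N_2$ in probability. The conditional mean of $G(1,l)$ given the column masses is a bounded continuous function of $m_2(l)$, independent of $\alpha_2$.

At $m_2(l)=1/N_2$, the variables $\beta G(k,l)$ with $k\ge2$ are $L$ independent standard exponentials conditioned on their sum $\Gamma$ being at most $L$. Thus $\beta\bar G(1,l)$ tends to

$$\bar z=\frac{\mathbb E(L-\Gamma)_+}{\Pr(\Gamma\le L)}.$$

The numerator equals $L^Le^{-L}/(L-1)!$, which is at most $\sqrt{L/(2\pi)}$ by Stirling's inequality. The denominator is at least $1/2$, because the median of a gamma law is below its mean [21]. Therefore

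$$\bar z\le\sqrt{2L/\pi}<0.8\sqrt{N_1}.\tag{G2}$$

In this limit, the entries of the first row have $R_i=\bar z/z<8/9$. They contribute more than $N_2(1-\sqrt{8/9})^2>N/700$ to the plan error. All other entries have

$$R_i=\frac{L-\bar z}{L-z}>1+\frac1{10\sqrt{N_1}}.$$

The column penalty is minimal at $G^{\rm MF}$, so it contributes a nonnegative amount to $E_\beta-U_\beta^{\rm MF}$. Consequently,

$$\liminf_{\alpha_2\to\infty}\beta(E_\beta-U_\beta^{\rm MF})\ge N_2(z-\bar z)>\frac{N_2\sqrt{N_1}}{10}>\frac{\sqrt{MN}}{15}.$$

All three inequalities are strict, so they hold for some finite $\alpha_2$. The Gibbs averages and the unique minimizer of (5) are continuous in $\alpha_1$. The inequalities therefore persist for small $\alpha_1>0$.

*Part (b).* Here

$$U=\tfrac12+\tfrac12\big|\mathbf m_1-(1,0,\dots,0)\big|^2+|\mathbf m_2|^2 .$$

Its unique minimizer has $G(1,l)=1/N_2$ for every $l$. As $\beta\to\infty$, each of these entries converges in probability to $1/N_2$.

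The density of any exponential law at a point $u>0$ is at most $1/(eu)$. The distance of such an entry from the family of exponential laws therefore tends to 1. The same holds for $d_{\rm TV}(\mathcal L_S,\Pi'_S)$ whenever $S$ meets the first row. The fraction of sets of size $s$ that do so is at least $1-(1-1/N_1)^s\ge1-e^{-s/N_1}$. ∎

---

[1] G. Peyré and M. Cuturi, Found. Trends Mach. Learn. **11**, 355 (2019).

[2] L. Chizat, G. Peyré, B. Schmitzer, and F.-X. Vialard, Math. Comput. **87**, 2563 (2018).

[3] J. Kosowsky and A. Yuille, Neural Netw. **7**, 477 (1994).

[4] P. Koehl, M. Delarue, and H. Orland, Phys. Rev. Lett. **123**, 040603 (2019); Phys. Rev. E **100**, 013310 (2019).

[5] P. Koehl, M. Delarue, and H. Orland, Phys. Rev. E **103**, 012113 (2021).

[6] P. Diaconis and D. Freedman, Ann. Inst. H. Poincaré Probab. Stat. **23**, 397 (1987).

[7] A. Barvinok and J. Hartigan, Adv. Appl. Math. **45**, 252 (2010).

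[8] A. Barvinok, Combin. Probab. Comput. **19**, 517 (2010).

[9] S. Chatterjee, P. Diaconis, and A. Sly, arXiv:1010.6136.

[10] H. Lyu and S. Mukherjee, arXiv:2407.14942.

[11] F. Gamboa and M. Venker, arXiv:2503.13361.

[12] A. Barvinok and M. Rudelson, arXiv:2112.06322.

[13] D. Duan, H. Lyu, and W. Powell, arXiv:2610.14616.

[14] R. Piombo, L. Buffa, D. Mazzilli, and A. Patelli, arXiv:2602.04308.

[15] M. Henk and E. Linke, Adv. Math. **253**, 50 (2014).

[16] S. G. Bobkov and C. Houdré, Ann. Probab. **25**, 184 (1997).

[17] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[18] S. Bubeck and R. Eldan, Math. Oper. Res. **44**, 264 (2019).

[19] J. Edmonds, Math. Program. **1**, 127 (1971).

[20] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973).

[21] J. Chen and H. Rubin, Stat. Probab. Lett. **4**, 281 (1986).
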